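\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\linspan}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of universality of random feature models]{A short proof of the universal approximation property\\of Banach space-valued random feature models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of the theorem of Neufeld and Schmocker that Banach space-valued random feature models are dense in the Bochner space generated by their random parameters. Inserting fresh random parameters into a dense list of deterministic models, each repeated infinitely often, gives a list that is almost surely still dense. The readout picks the entry nearest to the target among the first $K$, and dominated convergence finishes the proof. No law of large numbers, vector-valued integration, or reduction to simple functions is needed.

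The same choice of readout also recovers their approximation rates, without the Kahane--Khintchine inequality and under a weaker moment condition.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{random feature model} is a linear combination of nonlinear features whose parameters are sampled once and then frozen, so that only the coefficients, called the readout, are fitted (see \cite{igelnik95,rahimi07}). It is natural to ask whether such a model can approximate everything that its fully trained counterpart can.

For neural networks and a deterministic target, several positive answers are known. Huang, Chen, and Siew \cite{huang06} used an incremental construction in $L^2$, while Gonon, Grigoryeva, and Ortega \cite{gonon23} treated ReLU networks through integral representations. The works \cite{sun18,li22} combine the Hahn--Banach theorem with a sampling theorem or a uniform law of large numbers. Neufeld and Schmocker \cite[Theorem~3.2]{ns} then proved a general theorem, which allows any separable Banach space, any universal family of continuous feature maps, and a target that depends on the sampled parameters, with the error measured in $L^r$. Their proof reduces the target to an indicator times a single feature, replaces that feature by its Bochner mean over a small ball, applies the strong law of large numbers in Banach spaces, and passes to $L^r$ by Vitali's theorem.

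Our main contribution is a two-step proof of this theorem, restated as Theorem~\ref{ThmUAT}. Before looking at the target, we construct one sequence of random feature models that is almost surely dense in the Banach space. We then choose the point nearest to the target among zero and the first $K$ of these models. The exceptional null set does not depend on the target, so a random target costs nothing extra. Since zero is a candidate, the error never exceeds the norm of the target, so no moment estimate is needed. The only limit theorem used is dominated convergence for real-valued random variables.

Both steps have precedents. The closest is the argument of Hart, Hook, and Dawes \cite[Theorem~2.4.5]{hart20}, who wait until the sampled weights come near those of a good deterministic network and give all other neurons the coefficient zero. Darges \cite{darges26} uses a version of it with blocks of samples. These results concern one deterministic target and hold with high probability. Almost sure density of the span of the sampled features appears, for Gaussian radial basis functions, in \cite[Lemma~5.2]{hu26}. Choosing the nearest of the first $K$ points of a dense sequence is the classical device in the proof of the Pettis measurability theorem (see \cite[Theorem~1.1.6]{hytonen16}), and patching together random dense points to approximate in $L^r$ is familiar from \cite[Lemma~1.3]{hiai77}. What we add is the observation that these ideas, applied to whole models instead of single features, give the full theorem directly. None of the cited results is used in the proof.

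As a by-product, we reprove the approximation rates of \cite[Theorem~4.5]{ns} in Theorem~\ref{ThmAR}. As in \cite{ns}, the starting point is Maurey's sampling argument (see \cite{pisier81} and \cite[Chapter~9]{ledoux91}). For the higher moments, we replace the Kahane--Khintchine inequality by the standard amplification trick of randomized algorithms, which is to repeat independently and keep the best outcome.

\subsection{Outline}
Section~\ref{SecRFL} recalls the model. Section~\ref{SecUAT} states the universal approximation theorem and Section~\ref{SecAR} the rates. Their proofs are in Sections~\ref{SecProofUAT} and~\ref{SecProofAR}, and neither depends on the other.

\subsection{Notation}
Throughout, $(\Omega,\mathcal{F},\mathbb{P})$ is a probability space and $(X,\Vert\cdot\Vert_X)$ is a separable Banach space over $\mathbb{K}\in\{\mathbb{R},\mathbb{C}\}$. By separability, Borel and strong measurability of $X$-valued maps are the same. For $r\in[1,\infty)$ and measurable $F:\Omega\to X$, we write $\Vert F\Vert_r:=\mathbb{E}[\Vert F\Vert_X^r]^{1/r}$. Given a $\sigma$-algebra $\mathcal{A}\subseteq\mathcal{F}$, the Bochner space $L^r(\Omega,\mathcal{A},\mathbb{P};X)$ consists of the classes of $\mathcal{A}$-measurable maps with $\Vert F\Vert_r<\infty$, and we always work with $\mathcal{A}$-measurable representatives. The continuous maps from a metric space $\Theta$ to $X$ form the space $C^0(\Theta;X)$.

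\section{Random feature learning}
\label{SecRFL}

We adopt the setting of \cite[Section~2]{ns}. Let $(\Theta,d_\Theta)$ be a metric space, let $(\theta_n)_{n\in\mathbb{N}}$ be independent and identically distributed $\Theta$-valued random variables, and put $\mathcal{F}_\theta:=\sigma(\theta_n:n\in\mathbb{N})$.

\begin{definition}[{\cite[Definition~2.1]{ns}}]
\label{DefRF}
Let $\mathcal{G}\subseteq C^0(\Theta;X)$. The set $\mathcal{RG}$ of \emph{random feature models} consists of the maps
\[
G=\sum_{n=1}^N y_n\, g_n(\theta_n):\Omega\to X
\]
with $N\in\mathbb{N}$, feature maps $g_1,\dots,g_N\in\mathcal{G}$, and $\mathcal{F}_\theta$-measurable readouts $y_1,\dots,y_N:\Omega\to\mathbb{K}$.
\end{definition}

Thus $N$ and $g_1,\dots,g_N$ are deterministic, and each sample $\theta_n$ enters only one feature map.

\section{Universal approximation}
\label{SecUAT}

The theorem has two hypotheses. The first concerns the law of the samples.

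\begin{assumption}[Full support]
\label{AssSupp}
For all $\vartheta\in\Theta$ and $\delta>0$, we have $\mathbb{P}[d_\Theta(\theta_1,\vartheta)<\delta]>0$.
\end{assumption}

The second concerns the space $\linspan_{\mathbb{K}}(\mathcal{G}(\Theta))$ of deterministic models, that is, of finite sums $\sum_n c_n g_n(\vartheta_n)$ with $c_n\in\mathbb{K}$, $g_n\in\mathcal{G}$, and $\vartheta_n\in\Theta$.

\begin{theorem}[{Universal approximation, \cite[Theorem~3.2]{ns}}]
\label{ThmUAT}
Suppose that Assumption~\ref{AssSupp} holds, that $\mathcal{G}\subseteq C^0(\Theta;X)$, and that $\linspan_{\mathbb{K}}(\mathcal{G}(\Theta))$ is dense in $X$. Given $r\in[1,\infty)$, $F\in L^r(\Omega,\mathcal{F}_\theta,\mathbb{P};X)$, and $\varepsilon>0$, one can find $G\in\mathcal{RG}\cap L^r(\Omega,\mathcal{F}_\theta,\mathbb{P};X)$ with
\[
\mathbb{E}\big[\Vert F-G\Vert_X^r\big]^{1/r}<\varepsilon.
\]
\end{theorem}

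The proof is in Section~\ref{SecProofUAT}. For the applications to random trigonometric features, random Fourier features, and random neural networks, see \cite[Sections~3.1--3.3]{ns}.

\begin{remark}
The proof gives somewhat more. There are sequences $(g_n)_{n\in\mathbb{N}}$ in $\mathcal{G}$ and $(c_n)_{n\in\mathbb{N}}$ in $\mathbb{K}$, not depending on $F$, $r$, or $\varepsilon$, such that readouts with $y_n\in\{0,c_n\}$ suffice. The approximants converge almost surely as well as in $L^r$, with pointwise nonincreasing error. For a deterministic target, their readouts depend only on the samples $\theta_1,\dots,\theta_N$ present in the model.
\end{remark}

\begin{remark}
In general, $\mathcal{RG}$ is not closed under addition. For instance, take $X=C^0([0,1];\mathbb{R})$, standard normal $\theta_n$, and the feature maps $\vartheta\mapsto\cos(\vartheta\,\cdot)$ and $\vartheta\mapsto\sin(\vartheta\,\cdot)$. The functions $\cos(\theta_n\,\cdot)$ and $\sin(\theta_n\,\cdot)$, $n\in\mathbb{N}$, are almost surely linearly independent, so $\cos(\theta_1\,\cdot)+\sin(\theta_1\,\cdot)\notin\mathcal{RG}$. An argument that approximates the target one summand at a time, as in \cite{ns}, must therefore also arrange that different summands use different samples. Our proof does not split the target.
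\end{remark}

\section{Approximation rates}
\label{SecAR}

In this section, Assumption~\ref{AssSupp} is not needed, and $\mathcal{G}=\{h_1,\dots,h_e\}$ is a finite set of Borel maps $\Theta\to X$. As in the proof of \cite[Theorem~4.5]{ns}, each sample may now enter all $e$ maps. That is, a \emph{model with $N$ features} is a sum $\sum_{n=1}^N\sum_{i=1}^e y_{i,n}h_i(\theta_n)$ with $\mathcal{F}_\theta$-measurable readouts $y_{i,n}$.

\begin{definition}
The space $X$ has \emph{type $t\in[1,2]$ with constant $C_X$} if
\begin{equation}
\label{EqType}
\Big\Vert\sum_{n=1}^M\epsilon_nx_n\Big\Vert_t\leq C_X\Big(\sum_{n=1}^M\Vert x_n\Vert_X^t\Big)^{1/t}
\end{equation}
for all $M\in\mathbb{N}$ and $x_1,\dots,x_M\in X$, where the $\epsilon_n$ are independent and uniform on $\{-1,1\}$.
\end{definition}

\begin{definition}[{\cite[Definition~4.3]{ns}}]
\label{DefBarron}
For $s\in[1,\infty)$, the \emph{Barron norm} $\Vert x\Vert_{\mathbb{B}^s}\in[0,\infty]$ of $x\in X$ is the infimum of $\Vert\varphi(\theta_1)\Vert_s$ over all maps $\varphi=\sum_{i=1}^e a_ih_i$, with Borel functions $a_i:\Theta\to\mathbb{R}$, such that $\varphi(\theta_1)$ is Bochner integrable with mean $x$.
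\end{definition}

\begin{theorem}[Approximation rates]
\label{ThmAR}
Let $X$ have type $t\in[1,2]$ with constant $C_X$. Let $r\in[1,\infty)$, and put $s:=\min(r,t)$ and $K:=\lceil r/s\rceil$. If $\Vert x\Vert_{\mathbb{B}^s}<\infty$ and $N\in\mathbb{N}$, then some model $G\in L^r(\Omega,\mathcal{F}_\theta,\mathbb{P};X)$ with $N$ features satisfies
\begin{equation}
\label{EqAR}
\mathbb{E}\big[\Vert x-G\Vert_X^r\big]^{1/r}\leq 4\,C_X\Big(\frac{2K}{N}\Big)^{1-\frac1s}\Vert x\Vert_{\mathbb{B}^s}.
\end{equation}
\end{theorem}

Since $\Vert x\Vert_{\mathbb{B}^s}\leq\Vert x\Vert_{\mathbb{B}^r}$ and $K$ depends only on $r$ and $t$, this implies \cite[Theorem~4.5]{ns}, where the bound involves $\Vert x\Vert_{\mathbb{B}^r}$. The proof is in Section~\ref{SecProofAR}.

\section{Proof of results in Section~\ref{SecUAT}}
\label{SecProofUAT}

\begin{proof}[Proof of Theorem~\ref{ThmUAT}]
\emph{Step 1: A random dense sequence.} Since $X$ is separable, countably many of the finite sums in $\linspan_{\mathbb{K}}(\mathcal{G}(\Theta))$ already form a dense set. List them as $x_1,x_2,\dots$ so that each sum is repeated, term for term, infinitely often. Numbering all the terms consecutively divides $\mathbb{N}$ into successive finite blocks $I_1,I_2,\dots$, and we write
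\[
x_k=\sum_{n\in I_k}c_n\,g_n(\vartheta_n),\qquad H_k:=\sum_{n\in I_k}c_n\,g_n(\theta_n).
\]
Fix $j,l\in\mathbb{N}$. By continuity, $\Vert H_j-x_j\Vert_X<1/l$ whenever $\theta_n$ is close enough to $\vartheta_n$ for all $n\in I_j$. This has positive probability, by independence and Assumption~\ref{AssSupp}. The repetitions of the $j$-th sum provide infinitely many independent copies of $H_j$ among the $H_k$, so almost surely one of them lies within $1/l$ of $x_j$. As there are only countably many pairs $(j,l)$, the sequence $(H_k)_{k\in\mathbb{N}}$ is almost surely dense in $X$.

\emph{Step 2: The nearest candidate.} Put $H_0:=0$. For $K\in\mathbb{N}$, let $\tau_K$ be the smallest $k\in\{0,\dots,K\}$ that minimizes $\Vert F-H_k\Vert_X$. These finitely many distances are $\mathcal{F}_\theta$-measurable, and hence so is $\tau_K$. Therefore
\[
G_K:=H_{\tau_K}=\sum_{k=1}^K\sum_{n\in I_k}\big(c_n\mathbf{1}_{\{\tau_K=k\}}\big)\,g_n(\theta_n)
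\]
belongs to $\mathcal{RG}$, and
\[
\Vert F-G_K\Vert_X=\min_{0\leq k\leq K}\Vert F-H_k\Vert_X\leq\Vert F\Vert_X.
\]
In particular, $G_K\in L^r(\Omega,\mathcal{F}_\theta,\mathbb{P};X)$. By Step~1, the minimum tends to zero almost surely as $K\to\infty$. Dominated convergence gives $\mathbb{E}[\Vert F-G_K\Vert_X^r]\to0$, so we can take $G:=G_K$ with $K$ large.
\end{proof}

\section{Proof of results in Section~\ref{SecAR}}
\label{SecProofAR}

\begin{proof}[Proof of Theorem~\ref{ThmAR}]
We may assume $x\neq0$. Then $\Vert x\Vert_{\mathbb{B}^s}\geq\Vert x\Vert_X>0$, and \eqref{EqType} with $M=1$ gives $C_X\geq1$. Hence $G:=0$ satisfies \eqref{EqAR} if $N<K$.

Let $N\geq K$ and put $M:=\lfloor N/K\rfloor\geq N/(2K)$. Choose $\varphi$ as in Definition~\ref{DefBarron} with $\Vert\varphi(\theta_1)\Vert_s\leq2\Vert x\Vert_{\mathbb{B}^s}$, and set
\[
Z_n:=\varphi(\theta_n),\qquad H_k:=\frac1M\sum_{n=(k-1)M+1}^{kM}Z_n,\qquad k=1,\dots,K.
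\]
Inequality \eqref{EqType} remains true with $s$ in place of $t$, since lowering the exponent cannot increase its left-hand side or decrease its right-hand side. On a product extension of the probability space, take a copy $(Z_n')$ of $(Z_n)$ and independent uniform signs $(\epsilon_n)$, the three sequences being independent. We apply in turn Jensen's inequality, the symmetry of $Z_n-Z_n'$, the triangle inequality, and the type inequality conditionally on $(Z_n)$:
\begin{align*}
M\Vert x-H_1\Vert_s&\leq\Big\Vert\sum_{n=1}^M(Z_n-Z_n')\Big\Vert_s=\Big\Vert\sum_{n=1}^M\epsilon_n(Z_n-Z_n')\Big\Vert_s\\
&\leq2\Big\Vert\sum_{n=1}^M\epsilon_nZ_n\Big\Vert_s\leq2C_XM^{1/s}\Vert Z_1\Vert_s.
\end{align*}
Let $\tau$ be the smallest $k\in\{1,\dots,K\}$ that minimizes $\Vert x-H_k\Vert_X$, and put $G:=H_\tau$. Since $\tau$ is $\mathcal{F}_\theta$-measurable and $KM\leq N$, this is a model with $N$ features. Moreover,
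\[
\Vert x-G\Vert_X^{sK}\leq\prod_{k=1}^K\Vert x-H_k\Vert_X^s,
\]
and the factors on the right are independent and identically distributed. Taking expectations and using $r\leq sK$, we obtain
\[
\Vert x-G\Vert_r\leq\Vert x-G\Vert_{sK}\leq\Vert x-H_1\Vert_s\leq4\,C_XM^{\frac1s-1}\Vert x\Vert_{\mathbb{B}^s}.
\]
Thus $G\in L^r(\Omega,\mathcal{F}_\theta,\mathbb{P};X)$, and \eqref{EqAR} follows from $M\geq N/(2K)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{darges26}
J.~E. Darges.
On high probability of universal approximation in random basis expansions with non-continuous weight sampling.
arXiv:2607.16551, 2026.

\bibitem{gonon23}
L.~Gonon, L.~Grigoryeva, and J.-P. Ortega.
Approximation bounds for random neural networks and reservoir systems.
\emph{Ann. Appl. Probab.}, 33(1):28--69, 2023.

\bibitem{hart20}
A.~Hart, J.~Hook, and J.~Dawes.
Embedding and approximation theorems for echo state networks.
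\emph{Neural Networks}, 128:234--247, 2020. Numbering as in arXiv:1908.05202.

\bibitem{hiai77}
F.~Hiai and H.~Umegaki.
Integrals, conditional expectations, and martingales of multivalued functions.
\emph{J. Multivariate Anal.}, 7(1):149--182, 1977.

\bibitem{hu26}
B.~Hu and Z.~Li.
CARE-SAV: A conditioning-aware random-feature framework for energy-stable simulation of gradient flows.
arXiv:2608.25300, 2026.

\bibitem{huang06}
G.-B. Huang, L.~Chen, and C.-K. Siew.
Universal approximation using incremental constructive feedforward networks with random hidden nodes.
\emph{IEEE Trans. Neural Netw.}, 17(4):879--892, 2006.

\bibitem{hytonen16}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis.
\emph{Analysis in Banach Spaces, Volume~I}.
Springer, 2016.

\bibitem{igelnik95}
B.~Igelnik and Y.-H. Pao.
Stochastic choice of basis functions in adaptive function approximation and the functional-link net.
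\emph{IEEE Trans. Neural Netw.}, 6(6):1320--1329, 1995.

\bibitem{ledoux91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{li22}
Z.~Li and Y.~Yang.
Universality and approximation bounds for echo state networks with random weights.
arXiv:2206.05669, 2022.

\bibitem{ns}
A.~Neufeld and P.~Schmocker.
Universal approximation property of Banach space-valued random feature models including random neural networks.
arXiv:2312.08410, first posted 2023. Numbering as in the revised version with this title.

\bibitem{pisier81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~No.~V, \'Ecole Polytechnique, 1981.

\bibitem{rahimi07}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
\emph{Advances in Neural Information Processing Systems}, 20:1177--1184, 2007.

\bibitem{sun18}
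Y.~Sun, A.~Gilbert, and A.~Tewari.
On the approximation properties of random ReLU features.
arXiv:1810.04374, 2018.

\end{thebibliography}

\end{document}
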